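# Simpler Proofs for Koopman-Based Robust Optimal Control and Its Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Wu, Bai, Ren, Li and Duan compute a robust controller for a bilinear Koopman model by a regularized policy iteration. This note gives a simpler proof of their convergence theorem on a bounded punctured domain with $\mathcal C^2$ boundary. For fixed viscosity and small error coefficients, the iteration is a single contraction in the two terms that it freezes. Under their assumption that the controls stay away from zero, its limit is the regularized solution. For vanishing viscosity, elementary maximum arguments give uniqueness and uniform convergence, provided the model is detectable, the state error coefficient is small, and the limit equation has a continuous solution with the prescribed boundary values. The last condition is implicit in the original statement and cannot be dropped. The controllers converge locally uniformly when this solution is $\mathcal C^2$. For classical value functions and stabilizing controllers, their two deviation theorems follow from one identity, one of them with a corrected constant.

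*Keywords:* Koopman operator, robust optimal control, policy iteration, vanishing viscosity.

## 1 Introduction

Koopman lifting replaces a control-affine system by a bilinear model, at the price of an error bounded by $c_1|z|+c_2|u|$. The effect of such errors on the nominal optimal controller is studied in [2,3]. Lin et al. [1] counter it with a min–max controller, which they compute by a viscous policy iteration. We take their convergence result [1, Theorem 4] as the main theorem.

For fixed viscosity, the proof in [1] uses quasilinear existence theory at each step, bounds uniform over all iterates, bounds for the limit problem, a continuous-dependence estimate, and a $2\times2$ error recursion. The vanishing viscosity limit is referred to the general theory [10]. That step needs a comparison principle for an undiscounted equation with degenerate running cost, and convergence of the controllers needs convergence of gradients. Neither is established in [1]. Geometric convergence of related iterations is known for finite-horizon problems [4–6], whose evaluation steps, unlike those of [1], are linear parabolic equations.

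The contributions are as follows.

- *Fixed viscosity.* We take the two frozen terms as unknowns. The iteration map then has size and Lipschitz constant $\mathcal O(c_1+c_2)$. For small coefficients, Banach's theorem gives well-posedness, boundedness and convergence together (**Theorem 2**). No a priori estimate on the iterates or matrix recursion is needed.
- *Vanishing viscosity.* For a detectable model, small $c_1$ and compatible boundary values, one inequality for the Hamiltonian reduces this step to calculus (**Theorem 3**). Controllers converge if the limit is $\mathcal C^2$. Theorems 2 and 3 together give [1, Theorem 4], with its boundary condition made explicit (Remark 3).
- *Optimality deviation.* Under the regularity and admissibility assumptions of [1], one identity gives [1, Theorem 2] and a corrected form of [1, Theorem 3] (**Theorem 1**).

The idea that small coefficients force contraction is from [1]. The other devices are classical: completion of squares, strict subsolutions obtained by scaling [11], storage functions obtained from detectability [12], doubling of variables with an inward shift [10,13], and the Ishii–Lions method [14]. No result of [1–3] is used.

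Section 2 describes the Hamiltonian. Section 3 treats the deviations, and Section 4, which does not depend on it, proves the convergence theorem. Section 5 gives an example and Section 6 concludes.

**Notations:** $|\cdot|$ is the Euclidean norm, $|v|_R^2=v^\top Rv$, and $\|\cdot\|$ is the Frobenius norm. The Laplacian is $\Delta$. The constant $L$ may change from line to line.

## 2 Preliminaries

The lifted state $z=\Psi(x)\in\mathbb R^N$ satisfies $x=Cz$, $|z|\le L_p|x|$, and
$$\dot z=Az+B(z)u+r(z,u),\qquad |r(z,u)|\le\beta(z,u):=c_1|z|+c_2|u|. \tag{1}$$
Here $u\in\mathbb R^m$ and $B$ is affine in $z$. The cost $J(u,z,r)$ is the integral over $[0,\infty)$ of
$$\ell(z,u)=\tfrac12z^\top Qz+\tfrac12|u|_R^2,\qquad Q=C^\top\overline QC,\quad \overline Q\succ0,\ R\succ0 .$$
Define
$$M(z,u,p)=p^\top(Az+B(z)u)+\beta(z,u)|p|,\qquad F(z,p)=\min_u\{\ell(z,u)+M(z,u,p)\}.$$
The minimizer $\kappa(z,p)$ is unique by strict convexity. The function $M$ is subadditive and positively homogeneous in $p$. Completing the square gives
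$$\ell+M=H+\beta|p|+\tfrac12|Ru+B^\top p|^2_{R^{-1}}, \tag{2}$$
where
$$H(z,p)=p^\top Az+\tfrac12z^\top Qz-\tfrac12|B(z)^\top p|_{R^{-1}}^2 .$$
Thus $F\ge H$, with equality when $c_1=c_2=0$.

The nominal value $V_0^*=\inf_uJ(u,\cdot,0)$ has equation $H(z,\nabla V_0^*)=0$ and feedback $u_0^*=-R^{-1}B^\top\nabla V_0^*$. The robust equation and feedback of [1] are
$$F(z,\nabla V_{ro}^*)=0,\qquad u_{ro}^*=\kappa(z,\nabla V_{ro}^*). \tag{3}$$

**Lemma 1.** *The vector $\kappa=\kappa(z,p)$ is characterized by the existence of $s$ with*
$$R\kappa+B^\top p+c_2|p|s=0,\qquad |s|\le1,\qquad s^\top\kappa=|\kappa|. \tag{4}$$
*For every $u$,*
$$\ell(z,u)+M(z,u,p)-F(z,p)=\tfrac12|u-\kappa|_R^2+c_2|p|\,(|u|-s^\top u). \tag{5}$$
*For $z$ in a bounded set, $\kappa$ is uniformly Lipschitz in $p$, $F$ is locally Lipschitz, and $-L(1+|p|^2)\le F\le L(1+|p|)$.*

The proof is in Appendix A.

**Remark 1 (Noisy data).** The noise bound [1, Theorem 1] needs no matrix ellipsoids. Let the data matrix $W_0$ have full row rank and let the noise satisfy $D_0D_0^\top\preceq\Sigma$. The induced error is $r_d=-D_0W_0^\dagger w$, where $w$ stacks $z,u,u_1z,\dots,u_mz$. Taking traces gives $\|D_0\|\le\|\Sigma^{1/2}\|$ and $\|W_0^\dagger\|=\|(W_0W_0^\top)^{-1/2}\|$. Hence
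$$|r_d|\le\|\Sigma^{1/2}\|\,\|(W_0W_0^\top)^{-1/2}\|\,(|z|+|u|+|z||u|).$$

## 3 Robust Controller and Optimality Deviation

In this section $p=\nabla V_{ro}^*$. The worst-case error is $r^*=\beta p/|p|$, taken to be zero where $p=0$. The optimal controller and value of the actual plant are $u^*$ and $V^*$. A feedback is *admissible* if it steers (1) to the origin with finite cost for every error allowed in (1).

**Assumption 1.** As in [1], $V_0^*$ and $V_{ro}^*$ are $\mathcal C^1$ solutions of their equations that vanish at the origin, and $u_{ro}^*$ is admissible.

**Theorem 1.** *Let Assumption 1 hold and put $\lambda=\lambda_{\min}(R)$.*

*(a) If $u_0^*$ is admissible and $v=u_0^*-u_{ro}^*$, then*
$$J(u_{ro}^*,z,0)-J(u_0^*,z,0)=\tfrac12\int_0^\infty|v|_R^2\,dt,$$
$$J(u_0^*,z,r^*)-J(u_{ro}^*,z,r^*)\le\int_0^\infty\Big[\big(1+\tfrac1{2\lambda}\big)|v|_R^2+\big(1+\tfrac1\lambda\big)\tfrac{c_2^2}2|p|^2\Big]dt .$$
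*The integrals follow the trajectories of $(u_{ro}^*,0)$ and $(u_0^*,r^*)$, respectively.*

*(b) If $u^*$ steers the actual plant to the origin, then along its trajectory*
$$\int_0^\infty|u^*-u_{ro}^*|_R^2\,dt\le4\gamma\Big(V^*\int_0^\infty|p|^2dt\Big)^{1/2},\qquad \gamma^2=\frac{2c_1^2L_p^2}{\lambda_{\min}(\overline Q)}+\frac{2c_2^2}{\lambda}. \tag{6}$$

*Proof.* Along (1) we have $\ell+\frac d{dt}V_{ro}^*=\ell+M-(\beta|p|-p^\top r)$. By (3) and (5), every trajectory tending to the origin satisfies
$$J(u,z,r)-V_{ro}^*(z)=\int_0^\infty\Big[\tfrac12|u-u_{ro}^*|_R^2+c_2|p|(|u|-s^\top u)-(\beta|p|-p^\top r)\Big]dt. \tag{7}$$
Taking $u=u_{ro}^*$ gives $J(u_{ro}^*,z,r)\le V_{ro}^*=J(u_{ro}^*,z,r^*)$. In particular $V^*\le V_{ro}^*$.

The equality in (a) is the nominal case $c_1=c_2=0$ of (7). For the inequality, take $(u,r)=(u_0^*,r^*)$. The last term of (7) vanishes. Since $u\mapsto|u|-s^\top u$ is 2-Lipschitz and vanishes at $u_{ro}^*$, the middle term is at most
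$$2c_2|p||v|\le\lambda^{-1/2}\big(|v|_R^2+c_2^2|p|^2\big)\le\tfrac12\big(1+\tfrac1\lambda\big)\big(|v|_R^2+c_2^2|p|^2\big).$$

For (b), take $u=u^*$ and the actual error. The left side of (7) is nonpositive and the middle term is nonnegative, so $\int|u^*-u_{ro}^*|_R^2\le4\int\beta|p|$. Now use $\beta\le c_1L_p|x|+c_2|u|\le\gamma\sqrt\ell$ and the Cauchy–Schwarz inequality. ∎

The constant printed in [1, Theorem 3] is $2C_{12}$, where
$$C_{12}=\max\big\{2c_1L_p/\lambda_{\min}(\overline Q)^{1/2},\ 2c_2/\lambda^{1/2}\big\}\ge\gamma .$$
The proof there drops a factor $\frac12$ and actually yields $4C_{12}$, which (6) implies. We do not prove the printed constant; see Section 5.

## 4 Convergence of the Policy Iteration

Let $D=\Omega\setminus\overline{B_\rho(0)}$, $\rho>0$, be bounded and open with $\mathcal C^2$ boundary. Fix $q>N$ and put $X=W^{2,q}(D)\cap W_0^{1,q}(D)$, which embeds in $\mathcal C^{1,1-N/q}(\overline D)$.

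Boundary values are prescribed by $g\in\mathcal C^2(\overline D)$, and $g=0$ is the homogeneous case of [1]. The further condition $\nabla V=0$ on $\partial B_\rho$ in [1] is not needed, because the Dirichlet values already determine the iterates.

Besides interior Schauder regularity, we use two standard elliptic facts for $\varepsilon>0$.

**(E1)** [7, Theorem 9.15 and Lemma 9.17] For $b\in L^\infty(D;\mathbb R^N)$, the operator $-\varepsilon\Delta+b^\top\nabla:X\to L^q(D)$ is an isomorphism.

**(E2)** [8, Theorem 2.1, applied to $V-g$; see also 9] Let $G$ be continuous with $|G(z,p)|\le L(1+|p|^2)$. Suppose $V_-\le V_+$ belong to $\mathcal C^2(\overline D)$, with $V_-\le g\le V_+$ on $\partial D$ and $\pm[-\varepsilon\Delta V_\pm+G(z,\nabla V_\pm)]\ge0$ in $D$. Then $-\varepsilon\Delta V+G(z,\nabla V)=0$ has a solution in $g+X$ between $V_-$ and $V_+$.

**Lemma 2.** *For all $\varepsilon>0$ and $c_1,c_2\ge0$, the map $V\mapsto-\varepsilon\Delta V+F(\cdot,\nabla V)$ is injective on $g+X$ and has a zero $V_\varepsilon^*$. Moreover, $V_\varepsilon^*\in\mathcal C^2(D)$ and $V_\varepsilon^*\le\max_{\partial D}g$.*

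The proof is in Appendix B. We write $u_\varepsilon^*=\kappa(\cdot,\nabla V_\varepsilon^*)$.

### 4.1 Fixed Viscosity

In [1] all controls are assumed to satisfy $|u|\ge\rho'>0$. On that set $u/|u|$ equals
$$\sigma(u)=u/\max\{|u|,\rho'\},$$
which is bounded and Lipschitz on $\mathbb R^m$. Put
$$\mathcal N(V)=-\varepsilon\Delta V+H(\cdot,\nabla V),\qquad \delta(z,u,p)=-\beta(z,u)|p|-\tfrac12c_2^2|p|^2|\sigma(u)|_{R^{-1}}^2 .$$
The iteration of [1] then reads
$$\begin{aligned}\mathcal N(V^{(k+1)})&=\delta(\cdot,u^{(k)},\nabla V^{(k)}),\qquad V^{(k+1)}\in g+X,\\ u^{(k+1)}&=-R^{-1}\big(B^\top\nabla V^{(k+1)}+c_2|\nabla V^{(k+1)}|\,\sigma(u^{(k)})\big).\end{aligned} \tag{8}$$

**Theorem 2.** *Fix $\varepsilon,\rho'>0$ and $u^{(0)},\nabla V^{(0)}\in L^\infty(D)$. There is $K$ such that, for all sufficiently small $c=c_1+c_2$, the iteration (8) is uniquely defined and has a limit with*
$$\|V^{(k)}-V^{(\infty)}\|_{\mathcal C^1(\overline D)}+\|u^{(k)}-u^{(\infty)}\|_\infty\le K(Kc)^k,\qquad k\ge1 .$$
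*If $|u^{(k)}|\ge\rho'$ for all large $k$, as assumed in [1], the limit is $(V_\varepsilon^*,u_\varepsilon^*)$.*

*Proof.* The map $\mathcal N:g+X\to L^q$ is a continuous quadratic polynomial. Its derivative $-\varepsilon\Delta+H_p(\cdot,\nabla V)^\top\nabla$ is invertible by (E1). By Lemma 2 with $c=0$, it is injective and takes the value $0$. The inverse function theorem therefore gives $\eta>0$ such that $\mathcal N^{-1}$ is defined on $\{\|f\|_\infty\le\eta\}$ and is Lipschitz into $\mathcal C^1(\overline D)$.

Let $Y$ be the closed ball of radius $\eta$ about $0$ in $L^\infty(D;\mathbb R\times\mathbb R^m)$. For $y=(f,w)\in Y$, set
$$V[y]=\mathcal N^{-1}f,\qquad u[y]=-R^{-1}\big(B^\top\nabla V[y]+|\nabla V[y]|\,w\big).$$
These maps are bounded and Lipschitz, and they do not involve $c_1,c_2$. Products of bounded Lipschitz maps are bounded and Lipschitz. Hence
$$Ty:=\big(\delta(\cdot,u[y],\nabla V[y]),\ c_2\sigma(u[y])\big)=c_1T_1y+c_2T_2y+c_2^2T_3y$$
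with bounded Lipschitz maps $T_i$ independent of $c_1,c_2$.

For $c\le1$, the supremum and the Lipschitz constant of $T$ are thus at most $Kc$. So is the norm of
$$y_0=\big(\delta(\cdot,u^{(0)},\nabla V^{(0)}),\ c_2\sigma(u^{(0)})\big).$$
If $Kc\le\min\{\eta,\frac12\}$, then $y_0\in Y$ and $T$ is a contraction of $Y$. The iterates $y_k=T^ky_0$ satisfy $\|y_k-y_\infty\|_\infty\le2(Kc)^{k+1}$, where $y_\infty$ is the fixed point. Since (8) says exactly that $(V^{(k+1)},u^{(k+1)})=(V[y_k],u[y_k])$, the estimate follows after enlarging $K$.

With $p=\nabla V^{(\infty)}$ and $u=u^{(\infty)}$, the fixed-point equation and (2) give, almost everywhere,
$$Ru+B^\top p+c_2|p|\sigma(u)=0,\qquad \varepsilon\Delta V^{(\infty)}=H-\delta=\ell+M. \tag{9}$$
If $|u|\ge\rho'$, the first equation is (4). Then $u=\kappa(\cdot,p)$ and $\ell+M=F$, so $V^{(\infty)}=V_\varepsilon^*$ by Lemma 2. ∎

**Remark 2 (Small controls).** For $g=0$ the assumption $|u^{(k)}|\ge\rho'$ cannot hold, since $V^{(k)}$ has an interior critical point and $|u^{(k)}|\le L|\nabla V^{(k)}|$ for $k\ge1$. Theorem 2 still gives convergence of (8), and the limit solves the regularized equation up to a small residual. Indeed, by (9), $u$ minimizes the minorant of $v\mapsto\ell(z,v)+M(z,v,p)$ obtained by replacing $|v|$ with $\sigma(u)^\top v$ in $\beta$. Therefore
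$$0\le\varepsilon\Delta V^{(\infty)}-F(\cdot,p)\le c_2|p|\big(|u|-\sigma(u)^\top u\big)\le\tfrac14c_2\rho'|p| .$$

### 4.2 Vanishing Viscosity

For $\varepsilon\ge0$, a continuous $U$ is a *viscosity solution* if $-\varepsilon\Delta\varphi+F(z,\nabla\varphi)$ is nonpositive at local maxima and nonnegative at local minima of $U-\varphi$ in $D$, for every $\varphi\in\mathcal C^2$. Classical solutions have this property.

**Assumption 2.** The pair $(C,A)$ is detectable.

This follows from the assumption in [1] that $u_0^*$ is stabilizing. On the unobservable subspace the input $u=0$ costs nothing, so the nonnegative function $V_0^*$ vanishes there, together with its gradient and $u_0^*$. For $z$ in that subspace, $e^{At}z$ is therefore a nominal closed-loop trajectory and tends to zero.

**Lemma 3.** *Under Assumption 2 there is $c_*>0$, depending only on $(C,A)$, with the following property. If $c_1<c_*$, there are a quadratic function $\chi$ and $\theta>0$ such that*
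$$F(x,p')\le(1+\tau)F(y,p)-\theta\tau \tag{10}$$
*whenever $x,y\in\overline D$, $0<\tau\le1$, and*
$$|x-y|(1+|p|)+|p'-(1+\tau)p-\tau\nabla\chi(x)|\le\theta\tau. \tag{11}$$

The proof is in Appendix C.

**Theorem 3.** *Let Assumption 2 hold and $c_1<c_*$. Let $V_{ro}^*\in\mathcal C^0(\overline D)$ be a viscosity solution of $F(z,\nabla V)=0$ in $D$ with $V_{ro}^*=g$ on $\partial D$.*

*(a) It is the only such solution, and $V_\varepsilon^*\to V_{ro}^*$ uniformly on $\overline D$ as $\varepsilon\to0$.*

*(b) If $V_{ro}^*\in\mathcal C^2(\overline D)$, then $\|V_\varepsilon^*-V_{ro}^*\|_\infty=\mathcal O(\varepsilon)$, and $|u_\varepsilon^*-u_{ro}^*|=\mathcal O(\varepsilon^{1/3})$ uniformly on compact subsets of $D$.*

The regularity in (b) is our reading of the standing assumption of sufficiently regular classical solutions, under which [1] defines $u_{ro}^*$.

*Proof.* Write $V=V_{ro}^*$, $U=V_\varepsilon^*$ and $m_0=\|V\|_\infty+\|\chi\|_\infty$.

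*Step 1: values in the $\mathcal C^2$ case.* At an interior maximum of $(1+\tau)U+\tau\chi-V$, inequality (10) gives
$$\theta\tau\le(1+\tau)\varepsilon\Delta U\le\varepsilon(\Delta V-\tau\Delta\chi).$$
At an interior maximum of $(1+\tau)V+\tau\chi-U$, it gives
$$\theta\tau\le-\varepsilon\Delta U\le-\varepsilon\big((1+\tau)\Delta V+\tau\Delta\chi\big).$$
Both are impossible if $\tau=\Lambda\varepsilon\le1$ and $\theta\Lambda>2\|\Delta V\|_\infty+\|\Delta\chi\|_\infty$. The maxima then lie on $\partial D$, where $U=V$. Hence $\|U-V\|_\infty\le2m_0\Lambda\varepsilon$.

*Step 2: part (a).* We repeat Step 1 in two variables. Now $U$ may also be a second solution for $\varepsilon=0$ with boundary values $g$.

Choose a smooth vector field $\nu$ that is close to twice the inner unit normal on $\partial D$. For small $\eta>0$,
$$y=x+\eta(\nu(x)+e)\in D\qquad\text{whenever }x\in\overline D,\ |e|\le1 .$$
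Let $\omega=\eta+\max|V(x)-V(y)|$, the maximum being over these pairs. Then $\omega\to0$ as $\eta\to0$. Regard $e$ as a function of $(x,y)$ and put $\Pi=5\omega|e|^2$. On these pairs,
$$\eta|\nabla_y\Pi|\le10\omega,\qquad |\nabla_x\Pi+\nabla_y\Pi|\le L\omega,\qquad |\Delta_x\Pi|+|\Delta\chi|\le L_\eta, \tag{12}$$
where $L$ is independent of $\eta$, and neither constant depends on $\varepsilon$.

Fix $\tau\in(0,1]$ and maximize each of
$$\Phi_1=(1+\tau)U(x)+\tau\chi(x)-V(y)-\Pi,\qquad \Phi_2=(1+\tau)V(y)+\tau\chi(x)-U(x)-\Pi .$$
At a maximum $|e|<1$, because moving a unit vector $e$ to $0$ gains $5\omega$ and loses at most $4\omega$. If also $x\in D$, the viscosity inequalities give, respectively,
$$(1+\tau)F\Big(x,\frac{\nabla_x\Pi-\tau\nabla\chi(x)}{1+\tau}\Big)\le\varepsilon L_\eta,\qquad F(y,-\nabla_y\Pi)\ge0,$$
or
$$F\Big(y,\frac{\nabla_y\Pi}{1+\tau}\Big)\le0,\qquad F\big(x,\tau\nabla\chi(x)-\nabla_x\Pi\big)\ge-\varepsilon L_\eta .$$

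In either line, apply Lemma 3 with the arguments of the first $F$ on the right of (10) and those of the second on the left. By (12), the left side of (11) is $\mathcal O(\omega)$, so (11) holds for small $\eta$. We obtain $\theta\tau\le\varepsilon L_\eta$, which is false for small $\varepsilon$.

Both maxima therefore have $x\in\partial D$, and so are at most $\tau m_0+\omega$. Evaluating $\Phi_1$ and $\Phi_2$ at $e=0$ gives $\|U-V\|_\infty\le2\tau m_0+2\omega$. Letting $\varepsilon$, $\eta$ and $\tau$ tend to zero in that order proves convergence and uniqueness.

*Step 3: controllers in the $\mathcal C^2$ case.* The function $W=U-V$ satisfies
$$\varepsilon\Delta W=G(z,\nabla W)-\varepsilon\Delta V,\qquad G(z,\xi)=F(z,\nabla V(z)+\xi). \tag{13}$$
Fix $d>0$ and let $\overline{B_{2d}(z_0)}\subset D$. By Step 1 and Lemma 1, there is $K>0$, independent of $z_0$ and of small $\varepsilon$, such that $\max W-\min W\le K\varepsilon$ and $G$ is $K$-Lipschitz on $\overline{B_{2d}(z_0)}\times\{|\xi|\le1\}$.

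Put $h=\varepsilon^{2/3}\le d$ and $\phi(t)=K\varepsilon(2t/h-t^2/h^2)$. On $[0,h]$,
$$\phi(h)=K\varepsilon,\qquad 0\le\phi'\le2K\varepsilon^{1/3},\qquad \varepsilon\phi''=-2Kh .$$
Suppose that
$$\Phi(x,y)=W(x)-W(y)-\phi(|x-y|)-K\varepsilon|x-z_0|^2/d^2$$
has a positive maximum on $\{|x-z_0|\le d,\ |x-y|\le h\}$. At that point both constraints are strict and $x\ne y$. With $n=(x-y)/|x-y|$, we have $\nabla W(y)=\phi'n$ and $\nabla W(x)=\phi'n+\mathcal O(\varepsilon)$. Both have norm at most $1$ for small $\varepsilon$, so (13) gives
$$\varepsilon\big(\Delta W(x)-\Delta W(y)\big)\ge-Kh-\mathcal O(\varepsilon).$$
Complete $n$ to an orthonormal basis $n,n_2,\dots,n_N$. The second derivatives of $\Phi$ along $(n,-n)$ and $(n_i,n_i)$ are nonpositive. Adding them gives
$$\varepsilon\big(\Delta W(x)-\Delta W(y)\big)\le-8Kh+\mathcal O(\varepsilon^2).$$
These inequalities are incompatible for small $\varepsilon$, uniformly in $z_0$. Thus $\Phi\le0$. Taking $x=z_0$ and $y\to z_0$ yields $|\nabla W(z_0)|\le2K\varepsilon^{1/3}$. Since $\kappa$ is Lipschitz in $p$, (b) follows. ∎

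**Remark 3 (Boundary values).** The statement in [1] does not say that $V_{ro}^*$ shares the boundary values of $V_\varepsilon^*$, but uniform convergence requires it. If $V_{ro}^*$ is read as the infinite-horizon min–max value while $g=0$, even pointwise convergence fails. Lemma 2 gives $V_\varepsilon^*\le0$, whereas that value is positive wherever $Cz\ne0$. A $\mathcal C^2$ min–max value is recovered by prescribing its own boundary values.

## 5 A Scalar Example

Take $\Psi(x)=x\in\mathbb R$, $B=\overline Q=R=1$, $c_2=0$, and actual error $r=-c_1z$. Given $0<P_*<P$, define $A$ and $c_1$ by
$$A+c_1=\tfrac12(P-1/P),\qquad A-c_1=\tfrac12(P_*-1/P_*).$$
Then $V_{ro}^*=Pz^2/2$, $u_{ro}^*=-Pz$, $V^*=P_*z^2/2$ and $u^*=-P_*z$. The hypotheses of Theorem 1(b) hold.

From $z(0)=1$, the optimal trajectory has $\int_0^\infty z^2dt=P_*/(1+P_*^2)$. Also $4c_1P=(P-P_*)(P+1/P_*)$. The ratio of the left side of (6) to its right side is therefore
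$$\frac{P-P_*}{(P+1/P_*)\sqrt{1+P_*^2}} .$$
It tends to $1$ when $P=P_*^{-2}$ and $P_*\to0$. Thus the factor $4$ in (6) is sharp.

Here the printed constant is $2C_{12}=4\gamma/\sqrt2$. For $P=15$ and $P_*=1/3$, the ratio is $22/(9\sqrt{10})>1/\sqrt2$, so the printed bound fails. By continuity it also fails for small $c_2>0$.

The example meets the hypothesis stated in [1, Theorem 3] and those used in its proof. It does not meet [1, Assumption 3] if that requires $u^*$ and $u_0^*$ to stabilize every system in (1). We do not decide whether that requirement restores the printed constant.

## 6 Conclusions

For fixed viscosity and small error coefficients, the policy iteration of [1] is a contraction in its frozen terms. For a detectable model, small $c_1$ and compatible boundary values, the viscosity can be removed by elementary maximum arguments. As in [1], the smallness threshold for the iteration depends on $\varepsilon$. The threshold in Theorem 3 does not.

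## References

[1] Y. Lin, B. Wu, N. Bai, Y. Ren, Z. Li and Z. Duan. Optimality robustness in Koopman-based control. arXiv:2604.05633, 2026.

[2] Y. Lin et al. Optimality deviation using the Koopman operator. arXiv:2512.10270, 2025.

[3] Y. Lin, Z. Duan, T. Li, N. Bai and Z. Sun. Characterizing robustness in nonlinear optimal control: from stability to optimality. arXiv:2607.07570, 2026.

[4] B. Kerimkulov, D. Šiška and Ł. Szpruch. Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions. *SIAM J. Control Optim.* 58, 2020.

[5] X. Guo, H. V. Tran and Y. P. Zhang. Policy iteration for nonconvex viscous Hamilton–Jacobi equations. arXiv:2503.02159, 2025.

[6] D. A. Gomes, X. Guo, Y. Kim, H. V. Tran and Y. P. Zhang. Newton's method and policy iterations for viscous Hamilton–Jacobi equations. arXiv:2611.15678, 2026.

[7] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, 2001.

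[8] C. De Coster and L. Jeanjean. Multiplicity results in the non-coercive case for an elliptic problem with critical growth in the gradient. *J. Differential Equations* 262, 2017. arXiv:1507.04880.

[9] H. Amann and M. G. Crandall. On some existence theorems for semi-linear elliptic equations. *Indiana Univ. Math. J.* 27, 1978.

[10] M. G. Crandall, H. Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* 27, 1992.

[11] H. Ishii. A simple, direct proof of uniqueness for solutions of the Hamilton–Jacobi equations of eikonal type. *Proc. Amer. Math. Soc.* 100, 1987.

[12] G. Grimm, M. J. Messina, S. E. Tuna and A. R. Teel. Model predictive control: for want of a local control Lyapunov function, all is not lost. *IEEE Trans. Automat. Control* 50, 2005.

[13] H. M. Soner. Optimal control with state-space constraint I. *SIAM J. Control Optim.* 24, 1986.

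[14] H. Ishii and P.-L. Lions. Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. *J. Differential Equations* 83, 1990.

## Appendix A. Proof of Lemma 1

Condition (4) says that $0$ is a subgradient of the convex function $u\mapsto\ell+M$ at $\kappa$. The left side of (5) expands to
$$\tfrac12|u-\kappa|_R^2+(R\kappa+B^\top p)^\top(u-\kappa)+c_2|p|(|u|-|\kappa|),$$
and (4) turns this into the right side.

Let $\kappa'=\kappa(z,p')$. Adding (5) at $(u,p)=(\kappa',p)$ and at $(\kappa,p')$ gives
$$|\kappa-\kappa'|_R^2\le(\|B(z)\|+c_2)\,|p-p'|\,|\kappa-\kappa'| .$$
So $\kappa$ is Lipschitz in $p$. It is locally bounded because $\kappa(z,0)=0$. Locally, $F$ is thus a minimum of uniformly Lipschitz functions. The growth bounds follow from $H\le F\le\ell(z,0)+M(z,0,p)$. ∎

## Appendix B. Proof of Lemma 2

Suppose $V,V'\in g+X$ have the same image, and put $W=V-V'$. Their gradients are bounded and $F$ is locally Lipschitz, so $F(\cdot,\nabla V)-F(\cdot,\nabla V')=b^\top\nabla W$ for some $b\in L^\infty$. By (E1), $W=0$.

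The constant $V_+=\max_{\partial D}g$ is an upper solution because $F(z,0)\ge0$. Let $E=\exp\big(a(z_1-\min_{\overline D}z_1)\big)\ge1$. For large $a$,
$$-\varepsilon\Delta E+F(z,\nabla E)\le-\varepsilon a^2E+L(1+aE)\le0 .$$
Subtracting a large constant from $E$ gives a lower solution $V_-$, and (E2) applies. Finally, $\varepsilon\Delta V_\varepsilon^*=F(\cdot,\nabla V_\varepsilon^*)$ is Hölder continuous, so $V_\varepsilon^*\in\mathcal C^2(D)$. ∎

## Appendix C. Proof of Lemma 3

Choose $\Gamma$ such that $A+\Gamma C$ is Hurwitz, and $S\succ0$ such that
$$S(A+\Gamma C)+(A+\Gamma C)^\top S=-2I .$$
Put $c_*=1/\|S\|$ and $2\mu_0=(1-c_1/c_*)\rho^2>0$. On $\overline D$, $z$ is bounded and $|z|\ge\rho$. Young's inequality therefore gives $K>0$ such that, for all $u$,
$$M(z,u,Sz)\le-2\mu_0+L(|Cz|+|u|)\le K\ell(z,u)-\mu_0(1+|u|).$$
With $\chi=z^\top Sz/(2K)$ and $\mu=\mu_0/K$, this reads $M(z,u,\nabla\chi)\le\ell(z,u)-\mu(1+|u|)$.

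Now take $u=\kappa(y,p)$ and $\xi=p'-(1+\tau)p-\tau\nabla\chi(x)$. Subadditivity and homogeneity of $M$ give
$$F(x,p')\le(1+\tau)\big[\ell(x,u)+M(x,u,p)\big]+(1+|u|)(L|\xi|-\mu\tau).$$
The bracket differs from $F(y,p)$ by at most $L|x-y|(1+|p|)(1+|u|)$. After enlarging $L$, condition (11) implies
$$F(x,p')-(1+\tau)F(y,p)\le(1+|u|)(L\theta-\mu)\tau .$$
The choice $\theta=\mu/(1+L)$ gives (10). ∎
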